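# The size of the auxiliary sample in conditional density estimation under pointwise sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CDRodeo method estimates a sparse conditional density at a point from $n$ observations of $(X,Y)$ and $n^c$ auxiliary observations of $X$. For $d_1$ covariates with a $\nu$-regular density, its analysis requires $c\ge 1+d_1/(2\nu)$. We ask how many auxiliary observations are really needed when the irrelevant covariates are only assumed to have no influence *at the given value* of the $r_1$ relevant ones. The dimensions are fixed and the design density is bounded below. The regularity $p$ of the conditional density and $\nu$ are known, and the $p$-th derivatives along relevant covariates stay away from zero. Let $r=r_1+\dim Y$. If $(1+\nu)r\ge pr_1$, the sparse rate $n^{-p/(2p+r)}$ is attained with no auxiliary sample and no logarithmic factor. Otherwise, for $d_1$ above an explicit bound, it is attainable if and only if the total number of observations of $X$ is at least of order $n^{c^*}$. The exponent $c^*$ is explicit, is smaller than $d_1/(2p+r)$, and grows linearly in $d_1$. For scalar $Y$, integer $\nu$ and $r_1\le6$, this criterion holds for every $d_1>r_1$. Below the threshold, we find the minimax risk up to constants on an explicit range of sample sizes.

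## 1 Introduction

### 1.1 Motivations

Let $f(x,y)$ be the conditional density of $Y\in\mathbb R^{d_2}$ given $X\in\mathbb R^{d_1}$, and let $f_X$ be the density of $X$. To estimate $f$ at a point $w$, Nguyen [2018] selects greedily the bandwidth of the estimator

$$\frac1n\sum_{i=1}^n\frac{K_h\big(w-(X_i,Y_i)\big)}{\tilde f_X(X_i)}\tag{1}$$

of Bertin et al. [2016]. When $f$ is $p$-regular and depends on $r$ components near $w$, the resulting method, CDRodeo, converges at the rate $n^{-p/(2p+r)}$ up to logarithms.

The expensive ingredient is $\tilde f_X$. If $f_X$ is $\nu$-regular, Proposition 1 of that paper builds it from $n^c$ further observations of $X$, with $c\ge1+d_1/(2\nu)$. So the dimension, which has left the rate, comes back in the size of the auxiliary sample. We ask to what extent this is unavoidable.

The answer depends on how local the notion of relevance is. Write $X=(T,Z)$, where $T$ collects the $r_1$ relevant covariates, and take $w=0$. If $f$ is free of $z$ on a whole cube around $w$, a local polynomial fit in $T$ needs no information on $f_X$.

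However, the estimator (1) works under a much weaker condition:

$$f(0,z,y)\ \text{does not depend on } z.\tag{2}$$

Indeed, take $\tilde f_X=f_X$, bandwidth $1$ in $z$, and bandwidth $n^{-1/(2p+r)}$ in $(t,y)$, where $r=r_1+d_2$. Integrating first in $(t,y)$ shows that the bias is $O(n^{-p/(2p+r)})$, and the standard deviation has the same order.

We call (2) *pointwise sparsity*. It says that $Y$ is independent of $Z$ given $T=0$, which is the context-specific independence of Boutilier et al. [1996]. It holds, for instance, when $Z$ acts only through interactions with doses $T$ that are zero at the point of interest. We show that under (2) an auxiliary sample can be necessary for every estimator, and we compute its size.

### 1.2 Existing methodologies

CDRodeo descends from the Rodeo of Lafferty and Wasserman [2008]. Nguyen, Lacour and Rivoirard [2022] made it adaptive to the regularity of $f$, under a monotonicity assumption. They kept the requirement $c\ge1+d_1/(2\nu)$, and they assume sparsity on a fixed cube.

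The oracle inequality of Bertin et al. [2016] for (1) contains the sup-norm error of $\tilde f_X$. Their projection estimators need no regularity of $f_X$ on anisotropic Hölder balls. Local polynomial methods have the same advantage [Fan, 1992; Fan et al., 1996]. These results do not give the sparse rate under (2).

Unlabelled data are known to improve regression rates when the regression function is tied to the design, as under cluster assumptions [Singh et al., 2008; Azizyan et al., 2013]. We assume no such tie.

Our techniques are closer to those of functional estimation. Second-order corrections, and lower bounds that perturb two nuisance functions with correlated signs, are due to Robins et al. [2008, 2009]. Kennedy et al. [2024] used both for a pointwise problem, and Bonvini and Kennedy [2022] used the former for dose-response curves. Aronow and Lopatto [2026] study variance estimation under a rough design. Hou and Li [2026] compare uniform and rough designs for conditional treatment effects, and leave Hölder designs open for their problem. Like them, we cancel polynomials on small stencils of observations.

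### 1.3 Our strategy and contributions

Let $m$ be the total number of observations of $X$. Under the assumptions of Section 3, we prove the following.

1. If $(1+\nu)r\ge pr_1$, the rate $n^{-p/(2p+r)}$ is attained with $m=n$. In all cases, $m\ge n^{d_1/(2p+r)}$ is enough, however small $\nu$ is. The relevant set is unknown and no logarithm is lost.
2. If $(1+\nu)r<pr_1$ and $d_1$ exceeds an explicit bound, this rate is attainable if and only if $m\gtrsim n^{c^*}$, where
$$c^*=\frac{d_1\big(pr_1-(1+\nu)r\big)-2\nu r}{(2p+r)\big((p-1)r_1-(1+\nu)d_2\big)}.$$
3. In the same case, every estimator loses a power of $n^{c^*}/m$ below the threshold. Our power is exact when $m^{\nu(2+2\nu+r_1)}\ge n^{2(p-1)}$.

The difficulty is that (2) leaves the slope $\partial_tf(0,z,y)$ free to depend on $z$. A slope that oscillates in $z$, combined with a design that leans alternately towards $t>0$ and $t<0$, imitates a change in $f(w)$. Auxiliary observations reveal how the design leans.

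We keep the dimensions fixed and do not adapt to $p$ or $\nu$. The necessity of an auxiliary sample concerns (2), not the stronger sparsity assumption of Nguyen [2018].

### 1.4 Overview

Section 2 describes the estimator. Section 3 gives the assumptions and the results, and Section 4 works out an example. The proofs are in Section 5.

## 2 Estimation method

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, and independent auxiliary copies $X_{n+1},\dots,X_m$ of $X$. The case $m=n$ is allowed. The point of interest is $w=0$, and $d=d_1+d_2$.

Let $K$ be a bounded function supported in $[-1,1]$, with $\int K=1$ and $\int v^iK(v)\,dv=0$ for $1\le i\le p+\lceil\nu\rceil$. In any dimension, put $K_s(v)=\prod_js^{-1}K(v_j/s)$. A *dyadic* number is one of the form $2^{-i}$. For a function $\Psi$ of $y$, set

$$u_\Psi(x)=\int\Psi(y)f(x,y)\,dy,\qquad\theta_\Psi=u_\Psi(0).$$

We split a kernel in $y$ into dyadic levels $\Psi$ and estimate each $\theta_\Psi$ with its own bandwidth in $t$.

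**Variable selection.** With $\tau=1/\log n$, let

$$\check f(x)=\frac{\#\{i\le n:|X_i-x|_\infty\le\tau,\ |Y_i|_\infty\le\tau\}}{(2\tau)^{d_2}\,\big(1\vee\#\{i\le n:|X_i-x|_\infty\le\tau\}\big)}.$$

Denoting by $(e_j)$ the canonical basis, we select

$$\hat{\mathcal R}=\Big\{j\le d_1:\ \Big|\sum_{i=0}^p(-1)^i\binom pi\check f\Big(\frac{i}{2p}e_j\Big)\Big|>\sqrt\tau\Big\}.$$

In the rest of this section $x=(t,z)$, where $t\in\mathbb R^{r_1}$ holds the selected coordinates and $z\in\mathbb R^q$ the others.

**Ratio estimator.** With $k_i=K_h(T_i)\mathbf 1\{|Z_i|_\infty\le1\}$ and $\delta$ the lower bound on $f_X$, put

$$\hat\theta(\Psi,h)=\frac{n^{-1}\sum_{i\le n}k_i\Psi(Y_i)}{\delta\vee n^{-1}\sum_{i\le n}k_i}.$$

**Corrected estimator.** Only this step uses the auxiliary sample. It has three scales $h\le b\le H$, with $b$ and $H$ dyadic.

Tile $[-H,H]^{r_1}\times[-1,1]^q$ by $H^{-q}$ cubes of side $2H$, called *cells*. Tile $[-b,b]^{r_1}\times[-1,1]^q$ in the same way by *subcells* of side $2b$. Each subcell lies in one cell.

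Let $\mathcal P$ be the space of polynomials of degree less than $p$ on $\mathbb R^{d_1}$, and let $D_0=\dim\mathcal P$. For a cube $Q$, let $\Pi_Q$ denote the orthogonal projection onto $\mathcal P$ for the uniform probability on $Q$, and $\Pi_Q(x,x')$ its kernel. For any function $g$, write

$$g^\circ(t,z)=g(t,z)-g(0,z).$$

For a kernel, this operation acts on the first argument.

Fix a set of $D_0$ points of $(-1,1)^{d_1}$ that is unisolvent for $\mathcal P$, and small cubes $E_1,\dots,E_{D_0}$ around them. If these cubes are small enough, interpolation at one point from each is well defined and uniformly bounded in sup norm on $[-1,1]^{d_1}$. We carry the $E_j$ to each cell by translation and scaling.

Put $X_1,\dots,X_m$ in a uniformly random order. In each cell $Q$, cut the list of its points into consecutive tuples

$$(S_1,\dots,S_{D_0},\,U,\,V,\,V_1,\dots,V_{\lceil\nu\rceil-1})$$

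of length $N_0=D_0+1+\lceil\nu\rceil$, and discard the remainder. A tuple is *usable* if $S_j\in E_j$ for every $j$. Let $G$ be the number of usable tuples.

For a usable tuple and a function $u$, let $Iu\in\mathcal P$ interpolate $u$ at the $S_j$, and set

$$g=u-(Iu)^\circ,\qquad\hat\omega(x)=\sum_{i=0}^{\lceil\nu\rceil-1}\ \prod_{j=1}^i\big(1-\Pi_Q(x,V_j)\big).$$

Let $t_U$ be the $t$-part of $U$. If $|t_U|_\infty\le h$, let $Q'$ be the subcell containing $U$, and put

$$\Phi(u)=(2H)^{r_1}K_h(t_U)\Big[g(U)-(H/b)^{d_1}\,\mathbf 1\{V\in Q'\}\,\Pi_{Q'}^\circ(U,V)\,\hat\omega(V)\,g(V)\Big].\tag{3}$$

Otherwise put $\Phi(u)=0$. The interpolant removes the slope in $t$ at scale $H$, and the point $V$ removes it at the finer scale $b$.

The functional $\Phi$ has the form $\sum a_iu(X_i)$, where the sum runs over the tuple and the weights depend only on the covariates. Set $a_i=0$ outside the usable tuples. For $G\ge1$, define

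$$\hat\theta_{\rm cor}(h,b,H)=\frac{\frac m{nG}\sum_{i\le n}a_iK_b(Y_i)}{\frac12\vee\frac1G\sum_{i\le m}a_i},$$

and set it to $0$ if $G=0$. The factor $m/n$ is that of Horvitz and Thompson [1952].

**Algorithm.** The parameters $\eta$, $h(\cdot)$, $b$ and $H$ are given in Section 3.3.

1. Compute $\hat{\mathcal R}$. If it is empty or contains all the covariates, output $0$.
2. Let $\hat\theta_0=\hat\theta(K_1,h(1))$ if $(1+\nu)r\ge pr_1$, and $\hat\theta_0=\hat\theta_{\rm cor}(h(b),b,H)$ otherwise.
3. Output the point $\hat f$ of $[0,L]$ closest to
$$\hat\theta_0+\sum_{s\text{ dyadic},\ \eta\le s<b}\hat\theta\big(K_s-K_{2s},\,h(s)\big).$$

## 3 Theoretical results

### 3.1 Assumptions

Fix integers $p\ge2$, $d_2\ge1$ and $1\le r_1<d_1$, and positive numbers $\nu,\delta,\mu,L$. All components of $Y$ are counted as relevant, so $r=r_1+d_2$. We write $q=d_1-r_1$.

**Assumption 1 (Pointwise sparsity).** There is a set $\mathcal R\subset\{1,\dots,d_1\}$ of size $r_1$ such that, with $t=x_{\mathcal R}$ and $z=x_{\mathcal R^c}$, we have $f(0,z,y)=f(0,0,y)$ for all $(z,y)\in[-1,1]^{q+d_2}$.

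**Assumption 2 (Regularity of $f$).** On $[-1,1]^d$, the function $f$ is of class $\mathcal C^p$ and its partial derivatives of orders $0,\dots,p$ are bounded by $L$. Moreover, $|\partial_j^pf(ve_j)|\ge\mu$ for $j\in\mathcal R$ and $|v|\le1$.

The last condition is a uniform version of the condition $\partial_j^pf(w)\ne0$ of Nguyen [2018]. We use it only to identify $\mathcal R$.

### 3.2 Conditions on $f_X$

Let $\ell=\lceil\nu\rceil-1$. On a cube, let $\|g\|_\nu$ be the largest of the sup norms of the derivatives of $g$ of orders $0,\dots,\ell$ and the $(\nu-\ell)$-Hölder constants of those of order $\ell$.

**Assumption 3.** On $[-1,1]^{d_1}$, we have $f_X\ge\delta$ and $\|f_X\|_\nu\le L$.

Let $\mathcal F$ be the class of pairs $(f,f_X)$ satisfying Assumptions 1–3. With $\|\cdot\|$ the $L^2$ norm of a random variable, the minimax risk is

$$R(n,m)=\inf_{\hat f}\ \sup_{\mathcal F}\ \|\hat f-f(0)\|.$$

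The constants $c$ and $C$ in inequalities, and the meaning of "$n$ large", depend only on the fixed parameters. In particular, they do not depend on $m$.

### 3.3 Parameters choice

Put

$$\eta=n^{-1/(2p+r)},\qquad\alpha=1+\nu,\qquad\Gamma=pr_1-\alpha r,\qquad\Delta=\Gamma+\nu r_1=(p-1)r_1-\alpha d_2.$$

The sparse rate is $\eta^p$. At level $s$ we use the bandwidth $h(s)=\bar h(s)\wedge\tilde h(s)$, where

$$\bar h(s)=(ns^{d_2})^{-1/(2p+r_1)},\qquad\tilde h(s)=(ns^{2p-2+d_2})^{-1/(2\alpha+r_1)}.$$

If $\Gamma\le0$, take $b=1$. If $\Gamma>0$, let $D=(d_1+2)(2\alpha+r_1)+2(2p-2+d_2)$ and

$$b^*=(m^{2\alpha+r_1}n^2)^{-1/D},\qquad b'=m^{-\frac{p-1+\nu}{(p-1)d_1}}.$$

The scale $b^*$ is the solution of

$$m\,(b^*)^{d_1+2}=\tilde h(b^*)^2.\tag{4}$$

We then take for $b$ the smallest dyadic number that is at least $b^*\vee b'\vee\eta$. We take for $H$ the smallest dyadic number with $H\ge b$ and $\delta mH^{d_1}\ge N_0$.

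### 3.4 Main results

When $\Gamma>0$, define

$$c^*=\frac{d_1\Gamma-2\nu r}{(2p+r)\Delta},\qquad\kappa=\frac\Delta D,$$

$$c'=\frac{(p-1)\,d_1\Gamma}{(p-1+\nu)(2p+r)\Delta},\qquad\kappa'=\frac{(p-1+\nu)\Delta}{(p-1)\,d_1(2\alpha+r_1)}.$$

Since $\Gamma<\Delta$, both $c^*$ and $c'$ are smaller than $d_1/(2p+r)$.

**Theorem 1.** *For $n$ large and every $m\ge n$, the estimator of Section 2 satisfies*

$$\sup_{\mathcal F}\|\hat f-f(0)\|\le C\,n^{-\frac p{2p+r}}\times\begin{cases}1&\text{if }\Gamma\le0,\\[2pt]1+(n^{c^*}/m)^\kappa+(n^{c'}/m)^{\kappa'}&\text{if }\Gamma>0.\end{cases}$$

For lower bounds the class must not be degenerate. From now on we assume $L\ge1$, $\delta<2^{-d_1}$ and $\mu\le\mu_0:=(3r_1\,2^{d_2}\,p!)^{-1}$.

**Theorem 2.** *For $n$ large and every $m\ge n$, we have $R(n,m)\ge c\,n^{-p/(2p+r)}$. If $\Gamma>0$ and*

$$\alpha(d_1+2)>(p-1)(r_1-2),\tag{5}$$

*then also*

$$R(n,m)\ge c\,n^{-\frac p{2p+r}}\,\big(n^{c^*}/m\big)^{\kappa}.$$

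*Both bounds remain true if $\mathcal R$ is known.*

**Corollary 3.** *If $\Gamma\le0$, then $R(n,m)\asymp n^{-p/(2p+r)}$ for all $m\ge n$. Suppose now that $\Gamma>0$.*

*(a) Assume either that (5) holds and $d_1\Gamma\ge2r(p-1+\nu)$, or that $d_2=1$, $\nu$ is an integer and $r_1\le6$. Then, for any sequence $m=m_n\ge n$,*

$$R(n,m)=O\big(n^{-\frac p{2p+r}}\big)\quad\Longleftrightarrow\quad n^{c^*}=O(m).$$

*(b) If (5) holds and $m^{\nu(2\alpha+r_1)}\ge n^{2(p-1)}$, then*

$$R(n,m)\asymp n^{-\frac p{2p+r}}\,\big(1\vee n^{c^*}/m\big)^{\kappa}.$$

When $\Gamma>0$, both conditions in the first case of (a) hold for $d_1$ large. The linear growth of $c$ with $d_1$ in Nguyen [2018] is then unavoidable under pointwise sparsity. The best possible slope is $\Gamma/((2p+r)\Delta)$, in place of $1/(2\nu)$.

Still with $\Gamma>0$, let $m$ be a fixed power of $n$ and let $d_1$ grow. The rate exponents in Theorems 1 and 2 both tend to $\alpha/(2\alpha+r_1)$. This is the exponent of a kernel ratio estimator in dimension $r_1$ whose bias is limited to $h^{1+\nu}$ by the design. In the usual models, local polynomials remove this limitation. Here, in the limit of large $d_1$, no estimator does.

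Outside the ranges of Corollary 3, we do not claim that our bounds match.

### 3.5 Complexity

Variable selection costs $O(n)$ operations, and the ratio estimators cost $O(n\log n)$ together. The corrected estimator sorts the observations into cells and does a bounded amount of work per tuple, so it costs $O(m)$. No bandwidth grid is explored. The constants grow quickly with $d$ and $p$, and the method is not tuned for practical use.

## 4 Example

Take a scalar response, two relevant covariates, $p=4$ and a Lipschitz design density, so that $\nu=1$. The sparse rate is $n^{-4/11}$. Here $\Gamma=2$, $\Delta=4$ and $c^*=(d_1-3)/22$. Corollary 3(b) applies for all $d_1\ge3$ and all $m=n^c$ with $c\ge1$. It gives

$$R(n,n^c)\asymp n^{-\min\left\{\frac4{11},\ \frac{d_1+5+2c}{3d_1+13}\right\}}.$$

| $d_1$ | Risk without auxiliary sample | Smallest order of $m$ giving $n^{-4/11}$ | Size required in Nguyen [2018] |
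|---|---|---|---|
| 10 | $n^{-4/11}$ | $n$ | $n^{6}$ |
| 25 | $n^{-4/11}$ | $n$ | $n^{13.5}$ |
| 47 | $n^{-27/77}$ | $n^2$ | $n^{24.5}$ |
| 69 | $n^{-19/55}$ | $n^3$ | $n^{35.5}$ |

If instead $\nu\ge5/3$, then $\Gamma\le0$ and no auxiliary sample is needed in any dimension.

## 5 Proofs

### 5.1 Outlines of the proofs

For Theorem 1, Lemmas 6 and 7 bound the error at level $s$ by a constant times

$$\mathcal E(h,s)=h^p+h^\alpha s^{p-1}+(nh^{r_1}s^{d_2})^{-1/2}.$$

The middle term is the bias due to the design, and it is worst at coarse levels. The corrected estimator treats all levels above $b$ at the price of level $b$.

For Theorem 2, we cut a shift of $f$ into dyadic shells around $\{t=0\}$. On each shell, the shift is cancelled on average by the product of a random slope and a random tilt of the design. Only pairs of nearby observations can detect this, as Lemma 8 quantifies. The perturbations overlap, but the tilts enter the design multiplicatively. This lets us change them one disjoint family at a time.

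### 5.2 Intermediate results

**Lemma 4.** *Let $\mathsf N,\mathsf D$ be random variables with $\mathbb E\mathsf D\ge c_0>0$. For every $\theta\in\mathbb R$,*

$$\Big\|\frac{\mathsf N}{\mathsf D\vee c_0}-\theta\Big\|\le c_0^{-1}\big(|\mathbb E\mathsf N-\theta\,\mathbb E\mathsf D|+\operatorname{sd}(\mathsf N)+2|\theta|\operatorname{sd}(\mathsf D)\big).$$

**Lemma 5.** *Let $h\le s\le1$, and let $\rho$ and $F$ be functions on $[-h,h]^{r_1}$. Assume that $\|\rho\|_\nu\le C_0$, that $F(0)=0$, and that $|\partial^\gamma F|\le C_0s^{p-|\gamma|}$ for $1\le|\gamma|\le p$. Then, with $C$ depending also on $C_0$,*

$$\Big|\int K_h\,\rho\,F\Big|\le C(h^p+h^\alpha s^{p-1}).$$

**Lemma 6.** *Let $\Psi=K_s-K_{2s}$ with $\eta\le s\le1/2$, or $\Psi=K_1$ with $s=1$. For $n$ large and $h\le\eta$,*

$$\|\hat\theta(\Psi,h)-\theta_\Psi\|\le C\,\mathcal E(h,s).$$

**Lemma 7.** *Let $\Gamma>0$, let $b$ and $H$ be as in Section 3.3, and let $h=h(b)$. For $n$ large,*

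$$\|\hat\theta_{\rm cor}(h,b,H)-\theta_{K_b}\|\le C\,\mathcal E(h,b).$$

In Lemmas 6 and 7, the estimators are computed with the true set $\mathcal R$.

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance is at most $\mathsf H$, and $\mathsf H^2$ is subadditive over products [Tsybakov, 2009, Section 2.4]. For Poisson processes with intensities $\lambda$ and $\lambda'$, the Hellinger affinity is $\exp(-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2)$. Hence in that case $\mathsf H^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2$.

**Lemma 8.** *Let $\Lambda$ be a measure of total mass at most $C_0$. Let $\beta$ and $\xi$ be functions bounded by $1/4$, with $\int\xi\,d\Lambda=\int\beta\xi\,d\Lambda=0$. Let $P_\pm$ be the mixture, over a uniform sign $\sigma$, of the Poisson processes with intensity $(1+\sigma(\beta\pm\xi))\Lambda$. Then, with $C$ depending only on $C_0$,*

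$$\mathsf H^2(P_+,P_-)\le C\int\beta^2d\Lambda\int\xi^2d\Lambda.$$

This is a Poisson counterpart of the mixture bounds of Robins et al. [2009].

Finally, we record some identities. Let

$$\varepsilon(s)=\tilde h(s)^\alpha s^{p-1}=(s^\Delta n^{-\alpha})^{1/(2\alpha+r_1)}.$$

Direct substitution gives

$$n\,\tilde h(s)^{r_1}s^{d_2}\varepsilon(s)^2=1,\qquad\varepsilon(\eta)=\eta^{\,p+\frac{\nu r_1}{2\alpha+r_1}},\qquad\varepsilon(1)=\eta^{\,p-\frac{\Gamma}{2\alpha+r_1}}.\tag{6}$$

If $\Gamma>0$, the scale $s_0=\eta^{\Gamma/\Delta}$ satisfies $\varepsilon(s_0)=\eta^p$ and $\tilde h(s_0)/s_0=\eta^{\nu r/\Delta}$. So (4) gives $b^*=s_0$ when $m=n^{c^*}$. Likewise, $b'=s_0$ when $m=n^{c'}$. For fixed $n$, both scales are proportional to powers of $m$, and therefore

$$\varepsilon(b^*)=\eta^p(n^{c^*}/m)^\kappa,\qquad\varepsilon(b')=\eta^p(n^{c'}/m)^{\kappa'}.\tag{7}$$

### 5.3 Proofs of Theorem 1, Theorem 2 and Corollary 3

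#### 5.3.1 Proof of Theorem 1

**Selection.** The set $\hat{\mathcal R}$ involves a bounded number of empirical frequencies. By Hoeffding's inequality, all of them are within $n^{-1/4}$ of their means, except with probability $Ce^{-2\sqrt n}$. The frequencies in the denominators have mean at least $\delta(2\tau)^{d_1}$, and $f$ is Lipschitz. So on this event $|\check f(x)-f(x,0)|\le C\tau$ at every point used.

The $p$-th finite difference of $f$ along $e_j$ is zero for $j\notin\mathcal R$, by Assumption 1. For $j\in\mathcal R$ its absolute value is at least $\mu(2p)^{-p}$, by Assumption 2. Hence $\hat{\mathcal R}=\mathcal R$ on this event, for $n$ large. As $|\hat f-f(0)|\le L$, it suffices to bound the risk of the estimator computed with $\mathcal R$.

**Sum over levels.** The kernels in $y$ add up to $K_{s_1}$ for some $s_1\in[\eta,2\eta)$, and $|\theta_{K_{s_1}}-f(0)|\le C\eta^p$. For $s\ge\eta$, we have $h(s)\le\bar h(\eta)=\eta$ and

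$$\mathcal E(h(s),s)\le2\bar h(s)^p+2\varepsilon(s),\qquad\bar h(s)^p=\eta^p(\eta/s)^{pd_2/(2p+r_1)}.$$

Lemmas 6 and 7 and the triangle inequality give

$$\|\hat f-f(0)\|\le C\eta^p+C\sum_{s\text{ dyadic},\ \eta\le s\le b}\varepsilon(s).$$

There are three cases.

- If $\Gamma\le0$ and $\Delta\ne0$, the sum is geometric. By (6), it is at most $C(\varepsilon(\eta)+\varepsilon(1))\le C\eta^p$.
- If $\Delta=0$, the sum is at most $C\varepsilon(\eta)\log n\le C\eta^p$.
- If $\Gamma>0$, then $\Delta>0$ and the sum is at most $C\varepsilon(b)\le C(\varepsilon(\eta)+\varepsilon(b^*)+\varepsilon(b'))$. We conclude with (6) and (7). ∎

#### 5.3.2 Proof of Theorem 2

Fix $\mathcal R$. All designs below are supported on $[-1,1]^{d_1}$. On $[-1,1]^d$, let

$$f_0(x,y)=\mu_0\Big(2r_1+\sum_{l=1}^{r_1}t_l^p\Big),$$

and spread the remaining conditional mass uniformly on $[2,3]^{d_2}$. On $[-1,1]^d$ we have $f_0\ge\mu_0$ and $\partial_{t_l}^pf_0\ge2\mu_0$, and all derivatives of $f_0$ of order at most $p$ are bounded by $1/2$.

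We fix four smooth functions:

- $\Psi$ is supported in $[-1,1]^{d_2}$, with $\Psi(0)=1$ and $\int\Psi=0$;
- $\chi$ is supported in $[-1,1]^{r_1}$ and equals $1$ on $[-\frac12,\frac12]^{r_1}$;
- $\psi$ is supported in $(-2,2)^{d_1}$ and equals $1$ on $[-1,1]^{d_1}$;
- $\pi$ is supported in $[-1,1]^q$, with $\sum_{\mathbf i\in\mathbb Z^q}\pi(\cdot-\mathbf i)=1$.

Below, $a>0$ is a small constant, and the constants $C$ do not depend on it.

For the first claim, take the uniform design and $f_0\pm a\eta^p\chi(t/\eta)\Psi(y/\eta)$. Both pairs belong to $\mathcal F$. The squared Hellinger distance between the laws of the data is at most $Ca^2n\eta^{2p+r}=Ca^2$. The two-point method gives $R(n,m)\ge c\eta^p$.

We turn to the second claim.

**Step 1: scales.** In this proof, write $b=b^*$, $h=\tilde h(b)$ and $\varepsilon=\varepsilon(b)$. By (7), we must show that $R(n,m)\ge c\varepsilon$. By the first claim, we may assume $\varepsilon\ge\eta^p$. From (4) and (6),

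$$\varepsilon=h^\alpha b^{p-1},\qquad nh^{r_1}b^{d_2}\varepsilon^2=1,\qquad mb^{d_1+2}=h^2.\tag{8}$$

Since $\varepsilon(\cdot)$ increases and $\varepsilon(\eta)\le\eta^p$, we have $b\ge\eta$. The second identity then gives $h\le\eta$, and the first gives $\varepsilon\le b^p$. Thus

$$h\le\varepsilon^{1/p}\le b,\qquad mb^{d_1}\le1,\qquad b\to0.$$

By (5), we can choose $\zeta>0$ with

$$\frac{r_1-2}{d_1+2}<\zeta<\frac\alpha{p-1}.$$

Put $h_j=2^jh$ and $b_j=2^{-\zeta j}b$. Let $J\ge0$ be the least integer with $h_J\ge\varepsilon^{1/p}$. The numbers

$$w_j:=\frac{\varepsilon}{h_j^\alpha b_j^{p-1}}=2^{-j(\alpha-\zeta(p-1))}$$

are at most $1$ and have a bounded sum. For $j\le J$ we have $h_j\le2\varepsilon^{1/p}$, so $b_j^{p-1}\ge\varepsilon h_j^{-\alpha}\ge2^{-p}h_j^{p-1-\nu}$. Since $h_J\to0$, it follows that $h_j\le b_j$ for all $j\le J$ when $n$ is large.

**Step 2: perturbations.** Let $\omega_l(t)=(\chi(t)-\chi(2t))\,t_l/|t|_2^2$. This function is smooth and supported in $\{\frac14\le|t|_\infty\le1\}$.

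Let $\iota=(j,l,\mathbf i)$ range over $1\le j\le J$, $1\le l\le r_1$, and the $O(b_j^{-q})$ vectors $\mathbf i$ for which $\pi(z/b_j-\mathbf i)$ does not vanish identically on $[-1,1]^q$. Define a slope and a tilt by

$$A_\iota(x)=a\,\varepsilon h_j^{-\alpha}\,t_l\,\psi\Big(\frac t{b_j},\frac z{b_j}-\mathbf i\Big),\qquad B_\iota(x)=a\,h_j^\nu\,\omega_l\Big(\frac t{h_j}\Big)\,\pi\Big(\frac z{b_j}-\mathbf i\Big).$$

Both vanish outside the open cube $Q_\iota$ with centre $(0,b_j\mathbf i)$ and side $4b_j$. The factor $\psi$ equals $1$ on the support of $B_\iota$. Summing over $l$ and $\mathbf i$, and then telescoping in $j$, we obtain on $[-1,1]^{d_1}$

$$\sum_\iota A_\iota B_\iota=a^2\varepsilon\,\big(\chi(t/h_J)-\chi(t/h)\big).\tag{9}$$

For signs $\sigma=(\sigma_\iota)$, set

$$\rho_\sigma=\prod_\iota(1+\sigma_\iota B_\iota),\qquad f_\sigma^\pm=f_0\pm\Psi(y/b)\Big[a^2\varepsilon\chi(t/h_J)-\sum_\iota\sigma_\iota A_\iota\Big].$$

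The design density is $\rho_\sigma/\int\rho_\sigma$ on $[-1,1]^{d_1}$.

**Step 3: these pairs belong to $\mathcal F$.** Since $h_j\le b_j$, we have $|\partial^\gamma B_\iota|\le Cah_j^{\nu-|\gamma|}$ for $|\gamma|\le\lceil\nu\rceil$, so $\|B_\iota\|_\nu\le Ca$. Each point lies in a bounded number of the supports of the $B_\iota$. Hence only a bounded number of factors matter when we compare the derivatives of $\rho_\sigma$ at two points. This gives $\|\rho_\sigma-1\|_\nu\le Ca$, and Assumption 3 follows for small $a$.

Since $b_j\le b$, we have for $|\gamma|\le p$

$$\big|\partial^\gamma\big(A_\iota(x)\Psi(y/b)\big)\big|\le Ca\,\varepsilon h_j^{-\alpha}b_j^{1-|\gamma|}\le Ca\,w_j.$$

For each $j$ the cubes $Q_\iota$ have bounded overlap, and $\sum_jw_j\le C$. Moreover, $\varepsilon\le(h_J\wedge b)^p$. So all derivatives of $f^\pm_\sigma-f_0$ of order at most $p$ are bounded by $Ca$. As $\int\Psi=0$, the $f_\sigma^\pm$ are conditional densities, and they satisfy Assumption 2 for small $a$.

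Finally, every $A_\iota$ vanishes at $t=0$. So Assumption 1 holds, and $f_\sigma^\pm(0)=f_0(0)\pm a^2\varepsilon$.

**Step 4: a chain of mixtures.** Draw the $\sigma_\iota$ independently and uniformly. Given $\sigma$, observe two independent Poisson processes: a labelled one with intensity $n\rho_\sigma(x)f_\sigma^\pm(x,y)$, and an unlabelled one with intensity $m\rho_\sigma(x)$. Call the resulting laws $\mathbb P_\pm$. We claim that

$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le Ca^2.\tag{10}$$

By (9), the bracket in the definition of $f_\sigma^\pm$ equals

$$a^2\varepsilon\chi(t/h)+\sum_\iota A_\iota(B_\iota-\sigma_\iota).$$

Group the indices into classes according to $(j,\,l,\,\mathbf i\bmod4)$. Within a class, the cubes $Q_\iota$ are disjoint. We pass from $\mathbb P_+$ to $\mathbb P_-$ by reversing the sign in front of the first term, and then the sign in front of each class in turn. The intermediate conditional densities need not satisfy Assumption 2. We only use that they stay within $Ca$ of $f_0$.

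For the first reversal, condition on $\sigma$. By (8), the squared Hellinger distance is at most $Ca^4n\varepsilon^2h^{r_1}b^{d_2}=Ca^4$.

Now consider a class with first index $j$, and condition on the signs $\sigma_\iota$ outside it. The observations whose covariates lie in different cubes of the class are independent. The remaining observations are independent of them, and their law is unchanged by the reversal.

Fix a cube $Q_\iota$ of the class and drop the index $\iota$. Let $\rho_*$ and $f_*$ be the design factor and the conditional density with the terms of this class removed. Since $(1+\sigma B)(B-\sigma)=-\sigma(1-B^2)$, the labelled intensity over $Q$ is

$$n\rho_*(1+\sigma B)\big(f_*\pm\Psi(y/b)A(B-\sigma)\big)=n\rho_*f_*\big(1+\sigma(B\pm\xi)\big),$$

where

$$\xi=-\frac{\Psi(y/b)\,A\,(1-B^2)}{f_*}$$

for $|y|_\infty\le b$, and $\xi=0$ otherwise. The unlabelled intensity is $m\rho_*(1+\sigma B)$.

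Let $\Lambda$ have density $n\rho_*f_*$ on labelled points over $Q$ and $m\rho_*$ on unlabelled points in $Q$. Put $\beta=B$, and extend $\xi$ by $0$ to unlabelled points. The mass of $\Lambda$ is at most $Cmb^{d_1}\le C$. We have $|\beta|,|\xi|\le Ca$, and $\int\xi\,d\Lambda=\int\beta\xi\,d\Lambda=0$ because $\int\Psi=0$. So Lemma 8 applies, with

$$\int\beta^2d\Lambda\le Ca^2\,m\,h_j^{r_1+2\nu}b_j^q,\qquad\int\xi^2d\Lambda\le Ca^2\,n\,\varepsilon^2h_j^{-2\alpha}b_j^{d_1+2}b^{d_2}.$$

The class has at most $Cb_j^{-q}$ cubes. By (8), its squared Hellinger distance is therefore at most

$$Ca^4\,\big(n\varepsilon^2h_j^{r_1}b^{d_2}\big)\big(mb_j^{d_1+2}h_j^{-2}\big)=Ca^4\,2^{j(r_1-2-\zeta(d_1+2))}.$$

This bound is uniform in the conditioning, so its square root bounds the unconditional total variation distance. There are at most $r_14^q$ classes for each $j$, and the exponent is negative by the choice of $\zeta$. Summing over the chain proves (10).

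**Step 5: conclusion.** For small $a$ we have $\int\rho_\sigma\ge2$. So with probability $1-o(1)$, uniformly in $\sigma$, there are at least $n$ labelled and $m-n$ unlabelled points. Random subsets of these sizes have exactly the law of our data.

Apply to them any estimator with maximal risk $R$, and decide between $\mathbb P_+$ and $\mathbb P_-$ by the sign of $\hat f-f_0(0)$. By Markov's inequality, each error probability is at most $R^2/(a^2\varepsilon)^2+o(1)$. By (10), the two error probabilities add up to at least $1/2$ when $a$ is small. Hence $R\ge c\varepsilon$. ∎

#### 5.3.3 Proof of Corollary 3

The case $\Gamma\le0$ follows directly from the two theorems.

(a) The inequality $c'\le c^*$ is equivalent to $d_1\Gamma\ge2r(p-1+\nu)$. So in the first case, Theorem 1 gives sufficiency and Theorem 2 gives necessity.

In the second case, $\Gamma$ is a positive integer, so $\Delta\ge1+r_1=r$. If $d_1\Gamma<2r(p-1+\nu)$, then

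$$c'<\frac{2r(p-1)}{(2p+r)\Delta}<1.$$

Thus $c'\le c^*\vee1$ in any event, and sufficiency follows from Theorem 1 because $m\ge n$. Necessity is trivial if $c^*\le1$. If $c^*>1$, then $d_1>2p$, so $\alpha(d_1+2)>4p>(p-1)(r_1-2)$ and Theorem 2 applies.

(b) The function $s/\tilde h(s)$ increases, so $b^*/\tilde h(b^*)\le n^{1/(2\alpha+r_1)}$. By (4) and the hypothesis,

$$(b^*)^{d_1}\ge m^{-1}n^{-2/(2\alpha+r_1)}\ge m^{-1-\nu/(p-1)}=(b')^{d_1}.$$

Hence $\varepsilon(b')\le\varepsilon(b^*)$, and by (7) the bounds of the two theorems match. ∎

### 5.4 Proofs of the lemmas

#### 5.4.1 Proof of Lemma 4

We have

$$|\mathsf N-\theta(\mathsf D\vee c_0)|\le|\mathsf N-\theta\mathsf D|+|\theta|(c_0-\mathsf D)_+,\qquad(c_0-\mathsf D)_+\le|\mathsf D-\mathbb E\mathsf D|.$$

Divide by $\mathsf D\vee c_0\ge c_0$ and take norms. ∎

#### 5.4.2 Proof of Lemma 5

Let $P$ and $P'$ be the Taylor polynomials of $F$ and $\rho$ at $0$, of degrees $p-1$ and $\lceil\nu\rceil-1$. On $[-h,h]^{r_1}$,

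$$|F-P|\le Ch^p,\qquad|P|\le Chs^{p-1},\qquad|\rho-P'|\le Ch^\nu.$$

The polynomial $PP'$ has no constant term, so $\int K_hPP'=0$. The claim follows from the identity $\rho F=PP'+(\rho-P')P+\rho(F-P)$. ∎

#### 5.4.3 Proof of Lemma 6

The function $K_s-K_{2s}$ has bounded $L^1$ norm and integrates polynomials of degree less than $p$ to zero. Taylor's formula in $y$, applied to $\partial_x^\gamma f$, gives $|\partial^\gamma u_\Psi|\le Cs^{p-|\gamma|}$ for $|\gamma|\le p$. For $s=1$ this bound is immediate. By Assumption 1, $u_\Psi(0,z)=\theta_\Psi$ for all $z\in[-1,1]^q$.

Let $\mathsf N=n^{-1}\sum k_i\Psi(Y_i)$ and $\mathsf D=n^{-1}\sum k_i$. Lemma 5, applied for each $z$, gives

$$|\mathbb E\mathsf N-\theta_\Psi\mathbb E\mathsf D|=\Big|\int_{[-1,1]^q}\!\int K_h(t)\,f_X\,(u_\Psi-\theta_\Psi)\,dt\,dz\Big|\le C(h^p+h^\alpha s^{p-1}).$$

Both variances are at most $C/(nh^{r_1}s^{d_2})$. For $n$ large, $\mathbb E\mathsf D\ge2^q\delta-Ch^{\nu\wedge1}\ge\delta$. We conclude with Lemma 4. ∎

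#### 5.4.4 Proof of Lemma 7

Write $u=u_{K_b}$ and $\theta=\theta_{K_b}$. The derivatives of $u$ of order at most $p$ are bounded by $C$, and $u(0,z)=\theta$.

We have $h\le b\le H$ and $H\to0$. Moreover,

$$h^2H^{d_1}\le Cb^{d_1+2},\qquad H^{p-1+\nu}\le Cb^{p-1}.\tag{11}$$

Both inequalities are clear if $H=b$. Otherwise $H^{d_1}\le C/m$. The first then follows from (4) and $h\le\tilde h(b^*)$, and the second from $b\ge b'$.

We use a standard consequence of Taylor's formula and the equivalence of norms on $\mathcal P$. Let $P$ be a linear projection onto $\mathcal P$ that is bounded by $C$ in sup norm on a cube of side $2s$. Then, on that cube and for $|\gamma|\le p$,

$$|\partial^\gamma Pg|\le Cs^{-|\gamma|}\sup|g|,\qquad|\partial^\gamma(g-Pg)|\le Cs^{p-|\gamma|}\max_{|\gamma'|=p}\sup|\partial^{\gamma'}g|.\tag{12}$$

**The number of usable tuples.** The number of observations in the cells is binomial, with mean at least $4\delta mH^{r_1}$. So it exceeds $2\delta mH^{r_1}$, except with probability $e^{-cmH^{r_1}}$. At most $N_0H^{-q}\le\delta mH^{r_1}$ observations are discarded. Given the cell memberships, the tuples are independent and each is usable with probability at least $c$. Hence $\mathbb P(G<cmH^{r_1})\le2e^{-cmH^{r_1}}$ for a suitable $c$, which gives

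$$\mathbb P(G=0)+\mathbb E\big[G^{-1}\mathbf 1\{G\ge1\}\big]\le\frac C{mH^{r_1}}.\tag{13}$$

We now condition on the cell memberships of the reordered observations and on the points $S_j$ of all tuples, and we suppose that $G\ge1$. In a tuple of the cell $Q$, the points $U,V,V_1,\dots$ are independent. Their density with respect to the uniform probability on $Q$ is $\rho=f_X/\operatorname{avg}_Qf_X$. It satisfies $\|\rho\|_\nu\le C$ and $|\rho-1|\le CH^{\nu\wedge1}$.

**Bias.** Let $\tilde\rho=\Pi_Q\rho$. Since $\Gamma>0$ forces $\nu<p$, we have $|\tilde\rho-\rho|\le CH^\nu$. By independence, the function $\omega=\mathbb E\hat\omega$ satisfies $\tilde\rho\,\omega=1-(1-\tilde\rho)^{\lceil\nu\rceil}$. Therefore

$$|\rho\,\omega-1|\le CH^\nu\quad\text{on }Q.\tag{14}$$

Let $v$ be a bounded function and $g=v-(Iv)^\circ$. Integrating (3) over the $V_j$, then over $V$, then over $U$, gives

$$\mathbb E\Phi(v)=\operatorname{avg}_z\int K_h(t)\,\rho(t,z)\,\Big[g-\big(\Pi_{Q'}(\rho\,\omega\,g)\big)^\circ\Big](t,z)\,dt.\tag{15}$$

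Here $z$ is uniform on the $z$-section of $Q$, and $Q'$ is the subcell containing $(0,z)$.

For $v=1$ we have $g=1$. By (14), $\mathbb E\Phi(1)=1+O(H^{\nu\wedge1})$, which is at least $1/2$ for $n$ large.

For $v=u-\theta=u^\circ$ we have $g=(u-Iu)^\circ=g^\circ$. The $p$-th derivatives of $g$ are those of $u$. By (12) applied to $I$, we have $|g|\le CbH^{p-1}$ on each subcell of $Q$. The bracket in (15) equals

$$F=(g-\Pi_{Q'}g)^\circ+\big(\Pi_{Q'}[(1-\rho\,\omega)g]\big)^\circ.$$

By (14) and (11), $|(1-\rho\,\omega)g|\le CbH^{p-1+\nu}\le Cb^p$ on $Q'$. Thus (12) gives $|\partial_t^\gamma F|\le Cb^{p-|\gamma|}$ for $1\le|\gamma|\le p$. Since $F(0,z)=0$, Lemma 5 yields

$$|\mathbb E\Phi(u)-\theta\,\mathbb E\Phi(1)|\le C(h^p+h^\alpha b^{p-1}).\tag{16}$$

**Variance.** When $|t_U|_\infty\le h$ and $V\in Q'$, we have $|\Pi_{Q'}^\circ(U,V)|\le Ch/b$. The function $\hat\omega$ and the interpolation weights are bounded. So within one tuple,

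$$\sum|a_i|\le C\Big(\frac Hh\Big)^{r_1}\mathbf 1\{|t_U|_\infty\le h\}\Big[1+\frac hb\Big(\frac Hb\Big)^{d_1}\mathbf 1\{V\in Q'\}\Big].$$

With (11), this gives

$$\mathbb E\Big(\sum|a_i|\Big)^2\le C\Big(\frac Hh\Big)^{r_1}\Big[1+\frac{h^2H^{d_1}}{b^{d_1+2}}\Big]\le C\Big(\frac Hh\Big)^{r_1}.\tag{17}$$

Attach an unobserved response to each auxiliary point, and put $y_i=a_iK_b(Y_i)$. Let

$$\mathsf N=\frac m{nG}\sum_{i\le n}y_i,\qquad\mathsf D=\frac1G\sum_{i\le m}a_i.$$

The $m$ complete observations are i.i.d. Hence, after reordering, the positions of the $n$ labelled ones form a uniform subset that is independent of the reordered sequence. By the formulas for sampling without replacement, given that sequence, $\mathsf N$ has mean $G^{-1}\sum_{i\le m}y_i$ and variance at most $\frac m{nG^2}\sum_{i\le m}y_i^2$.

In turn, $G^{-1}\sum_{i\le m}y_i$ is an average of $G$ independent terms, one for each usable tuple. Each term has mean $\mathbb E\Phi(u)$ and, by (17), second moment at most $Cb^{-d_2}(H/h)^{r_1}$. The same reasoning applies to $\mathsf D$, with means $\mathbb E\Phi(1)$. Consequently,

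$$\operatorname{Var}\mathsf N+\operatorname{Var}\mathsf D\le\frac{C}{nh^{r_1}b^{d_2}}\cdot\frac{mH^{r_1}}{G}.$$

Apply Lemma 4 conditionally, using (16), and then integrate with (13). The event $G=0$ contributes at most $C/(mH^{r_1})\le C/(nh^{r_1}b^{d_2})$ to the squared risk. ∎

#### 5.4.5 Proof of Lemma 8

Take as reference the Poisson process with intensity $\Lambda$, and let $N$ be its number of points. The process with intensity $(1+g)\Lambda$ has likelihood ratio $\mathcal L(g)=e^{-\int g\,d\Lambda}\prod(1+g)$, where the product runs over the points.

The likelihood ratios $\mathcal L_\pm$ of $P_\pm$ are at least $e^{-C_0}2^{-N}$. Hence

$$\mathsf H^2(P_+,P_-)\le e^{C_0}\,\mathbb E\big[2^N(\mathcal L_+-\mathcal L_-)^2\big].$$

The Poisson product formula gives

$$\mathbb E\big[2^N\mathcal L(g)\mathcal L(g')\big]=\exp\int(1+g+g'+2gg')\,d\Lambda.$$

Write $\beta_1=\int\beta\,d\Lambda$, $\beta_2=\int\beta^2d\Lambda$ and $\xi_2=\int\xi^2d\Lambda$. Expand the square, use the two orthogonality relations, and average over two independent signs. This yields

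$$\mathbb E\big[2^N(\mathcal L_+-\mathcal L_-)^2\big]=2e^{\int d\Lambda}\,\sinh(2\xi_2)\,\big(e^{2\beta_2}\cosh(2\beta_1)-e^{-2\beta_2}\big).$$

Since $\beta_2,\xi_2\le C_0$ and $\beta_1^2\le C_0\beta_2$, the right-hand side is at most $C\beta_2\xi_2$. ∎
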